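# Dimension-Free Convergence of the Alternating Direction Method for Basis Pursuit with Fast Transforms and Random Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear convergence bounds for the Alternating Direction Method of Multipliers (ADMM) on linear programs contain a Hoffman constant, whose growth with the dimension is not controlled. We remove this dependence for basis pursuit when the constraint matrix is a random constant fraction of the rows of a Walsh–Hadamard, Fourier or cosine transform. The signal has independent, identically distributed entries, with uniform signs or phases and with nonzero magnitudes in a fixed positive interval. Its density is any constant below the threshold at which basis pursuit itself stops recovering it. With probability tending to one, ADMM started at zero with any fixed penalty reaches relative error $\epsilon$ in $\log(1/\epsilon)\exp(O((\log^*(1/\epsilon))^3))$ iterations, independently of the dimension $n$. Here $\log^*$ is the iterated logarithm, and each iteration costs $O(n\log n)$. For complex signals, the same iteration bound holds for deterministic equal-norm tight frames of coherence $O(n^{-1/2})$, such as spikes and sines. No analysis that is uniform over starting points can give this result: from other starting points of the natural size, the iteration count on these instances can grow with $n$.

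## 1 Introduction

This paper concerns the number of ADMM iterations needed for the basis pursuit problem

$$\min_{x\in\mathbb F^n}\ \|x\|_1\quad s.t.\quad Ax=b,\tag{1}$$

where $A\in\mathbb F^{m\times n}$ has orthonormal rows and $b=Ax^\natural$ for a sparse signal $x^\natural$. Problem (1) is a linear program (LP) when $\mathbb F=\mathbb R$ and a second-order cone program when $\mathbb F=\mathbb C$.

Wang and Shroff [1] introduced a splitting for LP with the aim of weakening the dependence of the convergence rate on the dimension. Their largest reported speedup is on (1) with rows of the Walsh–Hadamard matrix, where an iteration needs only fast transforms. Their iteration bound has order $\theta^2(R_x\|A\|+R_z)^2\log(1/\epsilon)$. Here $\theta$ is a Hoffman constant of the optimality system, and $R_x,R_z$ bound the iterates. These quantities depend on the instance, so the bound does not decide whether the iteration count grows with $n$.

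Other analyses leave the same question open. The results of [2, 3] describe the eventual, local rate. Global rates are known in terms of circuit imbalance [4] or of sharpness and null space constants [5, 6]. Kümmerle, Mayrink Verdun and Stöger [7] prove a dimension-dependent global rate for reweighted least squares and ask whether a dimension-independent one is possible. Dimension-free rates are known for other algorithms under the restricted isometry property [8] and for Gaussian matrices [9]. However, a Walsh–Hadamard matrix sampled at a constant rate has null vectors with $o(n)$ nonzero entries, so restricted isometry fails at linear sparsity.

A separate line of work shows that structured matrices often behave like Gaussian ones. This was observed for the recovery threshold in [10, 11], and recent preprints prove recovery at linear sparsity [12, 13]. Universality theorems for first-order methods [14, 15, 16] describe a fixed number of iterations as $n\to\infty$. They give no iteration count for an accuracy such as $1/n$.

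We prove one bound that holds at all iterations simultaneously. The contributions are as follows. (i) For randomly subsampled transforms and the random signals of Section 2.2, the unmodified method of [1], started at zero, needs $\log(1/\epsilon)\exp(O((\log^*(1/\epsilon))^3))$ iterations. This holds with high probability at every density below the recovery threshold. (ii) For complex signals, the same is true for deterministic tight frames with coherence of optimal order. (iii) From other starting points of the same order of magnitude as the signal, the method can need $\Omega(\sqrt{\log n})$ iterations for Walsh–Hadamard matrices and $\Omega(n^{1/4})$ for spikes and sines. (iv) The proof replaces the Hoffman bound by an error bound that holds only along the trajectory. Off the true support, the primal error has the signs of the multiplier, and we show that the multiplier cannot align with a sparse vector near the null space.

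## 2 Preliminaries

This section fixes notation, describes the instances, and identifies the obstacle to the existing analysis.

### 2.1 Notation

We write $\langle u,v\rangle=\operatorname{Re}u^*v$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_q$ the $\ell_q$ norm, and $\|\cdot\|_{L^q}$ the $L^q$ norm of a random variable. For $S\subset[n]$, the diagonal matrix $1_S$ projects onto the space $\mathbb F^S$ of vectors supported on $S$, and $v_S=1_Sv$. Scalar functions act on vectors entrywise. The vector $[v]_u$ keeps the $\lfloor e^{-u}n\rfloor$ entries of $v$ of largest modulus, with ties broken by index, and sets the others to zero.

The integer $\log^*t$ is the number of logarithms needed to bring $t$ to at most $1$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $c,C$ may depend on the fixed parameters of the model and on the penalty. They never depend on $n$, the iteration number or the accuracy.

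### 2.2 Applications

Fix $\delta\in(0,1)$ and $K\ge1$. Let $P=A^*A$ be the projection onto the row space, and let $M=P-\delta I$.

**Model 1 (subsampled transforms):** The field is $\mathbb R$ or $\mathbb C$. The matrix $U\in\mathbb F^{n\times n}$ is unitary, with $|U_{ij}|\le K/\sqrt n$. Each row of $U$ is included in $A$ independently with probability $\delta$. Examples are the Walsh–Hadamard, Fourier and cosine transforms.

**Model 2 (deterministic frames):** The field is $\mathbb C$. The matrix $A$ is deterministic, with $AA^*=I$ and $|M_{ij}|\le K/\sqrt n$ for all $i,j$. Examples are equiangular tight frames with $m=\delta n+O(\sqrt n)$ and the spikes and sines matrix $[I\ \ F]/\sqrt2$, where $F$ is the unitary Fourier matrix.

**Signal:** The entries of $x^\natural$ are independent of each other and of $A$, and their common law does not depend on $n$. An entry is nonzero with probability $\alpha>0$. In that case its modulus lies in $[a_-,a_+]$, where $a_->0$. Its sign $\sigma_i=x_i^\natural/|x_i^\natural|$ is independent of the modulus and uniform on $\{w\in\mathbb F:|w|=1\}$.

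Apart from using independent selection in place of fixed cardinalities, Model 1 contains the family of instances generated in [1]. Let $S$ be the support of $x^\natural$, let $T=[n]\setminus S$, and put $D=1_S-\alpha I$. The *recovery threshold* of the matrix sequence is

$$\alpha_c=\sup\{\alpha\in(0,1):\ x^\natural\text{ is a minimizer of (1) w.h.p.}\}.$$

It does not depend on the law of the moduli. In Model 1 it is positive by [12]. The preprint [13] gives a fourth-moment criterion for the threshold to take its Gaussian value, and verifies the criterion for frames such as those above. Our proofs use neither result. They apply to every $\alpha<\alpha_c$.

Let $Q$ be the projection onto $\operatorname{range}(P)\cap\mathbb F^T$. The range of $P$ is the orthogonal sum of this space and $P\mathbb F^S$. Hence

$$\|Qx\|=\min\{\|Ph\|:\ h_T=x\}\qquad\text{for }x\in\mathbb F^T.\tag{2}$$

### 2.3 Sparse Null Vectors

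The rows of the Walsh–Hadamard matrix are the characters of a group. Partition them into cosets of a subgroup of size $L\asymp\log n$, chosen so that $(1-\delta)^L\ge n^{-1/2}$. W.h.p. some coset contains no sampled row. The sum of its rows lies in $\ker A$, has constant modulus on $n/L$ coordinates, and vanishes elsewhere.

For spikes and sines with $n/2$ a square, the Dirac comb gives a null vector of the same kind on $\sqrt{2n}$ coordinates [17]. Proposition 1 below shows that these vectors are slow directions of ADMM.

## 3 The Splitting Method

The splitting of [1] minimizes $\|y\|_1$ subject to $Ax=b$ and $x=y$. Denote the two multipliers by $z_x$ and $s$.

> **Algorithm 1** ADMM for basis pursuit [1]
>
> Fix $\rho>0$. Set $y^0=0$, $z_x^0=0$, $s^0=0$. For $k=0,1,\dots$:
>
> 1. $x^{k+1}=(I-P/2)\big(A^*(b-z_x^k/\rho)+y^k-s^k/\rho\big)$.
> 2. $y^{k+1}=\operatorname{sgn}(w)(|w|-1/\rho)_+$, where $w=x^{k+1}+s^k/\rho$.
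> 3. $z_x^{k+1}=z_x^k+\rho(Ax^{k+1}-b)$ and $s^{k+1}=s^k+\rho(x^{k+1}-y^{k+1})$.

Multiplying the signal and the primal iterates by $\rho$ reduces the analysis to $\rho=1$, which we assume in the lemmas and proofs. Put

$$z^k=(z_x^k,s^k),\qquad p^k=(z_x^k,s^k+y^k),\qquad h^k=y^k-x^\natural,\qquad \bar h^k=(0,h^k).$$

The step is $d^k=p^{k+1}-p^k$ and the residual is $r_k=\|d^k\|$. Let $A_1=[A;I]$, and let $\Pi$ be the projection onto $\ker A_1^*$. The first lemma is the usual Douglas–Rachford description of ADMM [18].

**Lemma 1.** (Basic identities) *For every $k$, we have $s^k\in\partial\|y^k\|_1$ and*

$$d^k=-(I-\Pi)z^k-\Pi\bar h^k,\qquad \|Ph^k\|\le\sqrt2\,r_k,\qquad \|d^{k+1}-d^k\|^2\le r_k^2-r_{k+1}^2.\tag{3}$$

*For fixed $A$, both $s^k$ and $y^k$ are odd, $k$-Lipschitz functions of $x^\natural$.*

The vector $p^0$ determines $y^0$ and $z^0$, so the method can also be started elsewhere.

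**Proposition 1.** (Slow starting points) *Suppose $h\in\ker A$ has $N$ entries of modulus one and no other nonzero entries. If the method starts at $p^0=(0,x^\natural+\sqrt{n/N}\,h)$, then*

$$\|y^k-x^\natural\|\ge\sqrt n-(k+1)\sqrt N.$$

This starting point has norm $O(\sqrt n)$. For the two examples of Section 2.3, the relative error stays above a constant for $\Omega(\sqrt{\log n})$ and $\Omega(n^{1/4})$ iterations, respectively. A dimension-free analysis must therefore use information about the particular trajectory.

## 4 Convergence Analysis of ADMM

Throughout this section we work in Model 1 or Model 2, with $\alpha<\alpha_c$. We state the steps of the argument here and prove them in the Appendix. The first step removes the need for a dual error bound.

**Lemma 2.** (A primal bound suffices) *Let $\kappa\ge1$, and let $N\ge4(2/a_-+9)\kappa^2$ be an integer. If $\|h^j\|$ and $\|h^{j+N}\|$ are at most $\kappa r_j$, then*

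$$r_{j+N}^2\le\Big(1-\frac1{64N}\Big)r_j^2.$$

It remains to bound $\|h^k\|$ by a multiple of $r_k$. The assumption $\alpha<\alpha_c$ gives such a bound in the $\ell_1$ norm, off the support.

**Lemma 3.** (Estimation of the error off the support) *We have $\alpha<\delta$. W.h.p., $\|h_T^k\|_1\le C\sqrt n\,r_k$ for all $k$.*

**Lemma 4.** (Geometry of a random support) *(a) Let $X=M$ or, in Model 1, $X=U$. For all $k\ge0$ and $q\ge2$, each entry of $X(DM)^k$ has $L^q$ norm at most $n^{-1/2}(C4^kq)^{k+1/2}$.*

*(b) There is $\lambda>0$ such that w.h.p. $\|Ph\|^2\ge\lambda\|h\|^2$ for all $h\in\mathbb F^S$.*

By these two lemmas, the desired bound can fail only if $h_T^k$ is concentrated on few coordinates and $Qh_T^k$ is small. For any fixed iteration, a comparison with a uniformly random subspace excludes this.

**Lemma 5.** (Error bound at a fixed iteration) *There is $C$ such that, for every fixed $k$ and $\eta>0$, w.h.p.*

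$$\|h^k\|\le C\big(\|Ph^k\|+\|h_T^k\|_1/\sqrt n\big)+\eta\sqrt n.$$

Later iterations need a quantitative argument. We adapt the chaining method of Rudelson and Vershynin [19]. Capping the test function replaces the factors $\log n$ in that method by a parameter $q$ that we can choose.

**Lemma 6.** (Capped chaining) *Let $2\le u\le q$, $B,L\ge1$ and $\Lambda=(e^{-q}n)^{-1/2}$. Let $\varphi(w)$ be either $\min(|w|,\Lambda)^2$ or $\operatorname{sgn}(w)\min(|w|,\Lambda)^2$. Assume the following.*

- *$W\in\mathbb F^{n\times n}$ is fixed, $\|W\|\le C_0$, and at most $e^{-4q}n$ columns of $W$ have $\ell_q$ norm above $Bn^{1/q-1/2}$.*
- *The random vector $\xi$ satisfies $\|\xi\|_\infty\le1$ and $\mathbb P(|\langle\xi,v\rangle|>L\tau\|v\|)\le2e^{-\tau^2}$ for all $v$ and $\tau>0$.*

*Then, with probability at least $1-e^{-q}$, every $x$ with $\|x\|\le1$ and at most $e^{-u}n$ nonzero entries satisfies*

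$$|\langle\xi,\varphi(Wx)\rangle|\le CLBq^2e^{-u/2},$$

*where $C$ depends only on $C_0$.*

The next lemma is the main step. It controls all entries of the error whose ranks lie between $e^{-q}n$ and $e^{-u}n$, where $q$ is much larger than $u$.

**Lemma 7.** (Estimation of the error between two scales) *(a) There is an event $\mathcal G$, holding w.h.p., with the following property. Let $u\ge C$ be an integer, $q=\lceil e^{\sqrt u}\rceil$ and $t=\lfloor e^{u/10}\rfloor$. On $\mathcal G$, outside an event of probability $e^{-u}$, every $k$ with $\|s^k-s^{\min(k,t)}\|\le e^{-q}\sqrt n$ satisfies*

$$\big\|[h_T^k]_u-[h_T^k]_q\big\|\le C\big\|Q[h_T^k]_u\big\|+Ce^{-cu^{1/3}}\|h_T^k\|.\tag{4}$$

*(b) For $k\ge C$, we have $\|[h_T^k]_{8k}\|\le e^{-k}\sqrt n$ with probability at least $1-e^{-k}$.*

The hypothesis in (a) compares the current multiplier with an earlier one, whose Lipschitz constant is smaller. It follows from the convergence already established before iteration $k$, so we can argue by induction. At iteration $k$, only $O(\log^*k)$ applications of (4) are needed to reach the range covered by (b).

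**Theorem 1.** (Dimension-free convergence of Algorithm 1) *Consider Model 1 or Model 2 with the signal of Section 2.2. Let $0<\alpha<\alpha_c$ and fix $\rho>0$. There is a constant $C$ such that w.h.p. the iterates of Algorithm 1 satisfy*

$$\frac{\|y^k-x^\natural\|}{\|x^\natural\|}\le C\exp\Big(-\frac{k}{\Phi(\min\{k,n\})}\Big)\qquad\text{for all }k\ge0,\tag{5}$$

*where $\Phi(t)=\exp\big(C(1+\log^*t)^3\big)$.*

**Remark 1.** *The range of densities is optimal, except possibly for its endpoint. ADMM converges to a minimizer of (1), so (5) cannot hold w.h.p. when $\alpha>\alpha_c$.*

## 5 Overall Complexity

An iteration uses a constant number of products with $A$ and $A^*$, together with $O(n)$ scalar operations.

**Theorem 2.** (Overall complexity) *Under the assumptions of Theorem 1, there is $\epsilon_0>0$ such that the following holds w.h.p. For every $\epsilon\le\epsilon_0$, the relative error is at most $\epsilon$ after*

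$$k=\big\lceil\Phi(\min\{1/\epsilon,n\})\log(C/\epsilon)\big\rceil$$

*iterations. For Walsh–Hadamard, Fourier and cosine matrices in Model 1, and for spikes and sines in Model 2, these iterations take $O(kn\log n)$ arithmetic operations.*

Indeed, $k\le1/\epsilon$ when $\epsilon$ is small, so the claim follows from (5) and the monotonicity of $\Phi$. The function $\Phi$ grows more slowly than any fixed iterate of the logarithm.

## 6 Conclusions

For the random signals and structured matrices considered here, the iteration count of ADMM is bounded independently of the dimension throughout the interior of the recovery region. These instances can have slow directions, but the trajectory from zero avoids them.

Three limitations remain. We have not removed the factor $\Phi$, so the dimension-free bound falls slightly short of $O(\log(1/\epsilon))$. We do not estimate the constants as $\alpha$ approaches $\alpha_c$. Finally, real signals are covered for subsampled transforms but not for deterministic frames, where our proof uses concentration for continuous phases.

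## A Proof of Lemma 1 and Proposition 1

Steps 2 and 3 give $s^{k+1}+y^{k+1}=s^k+x^{k+1}$, and $s^{k+1}$ is the projection of this vector onto the unit $\ell_\infty$ ball. Thus $s^k\in\partial\|y^k\|_1$ and $z^k=\mathcal P(p^k)$, where $\mathcal P$ projects onto the product of $\mathbb F^m$ and that ball.

The updates also give

$$d^k=A_1(x^{k+1}-x^\natural)-\bar h^k,\qquad A_1^*(z^k+d^k)=0,$$

where the second identity is Step 1. The first implies $\Pi d^k=-\Pi\bar h^k$, and the second implies $(I-\Pi)d^k=-(I-\Pi)z^k$. The range of $\Pi$ is $\{(w,-A^*w)\}$, so $\|\Pi\bar h^k\|=\|Ph^k\|/\sqrt2$. This proves the first two parts of (3).

Substituting $\bar h^k=p^k-z^k-(0,x^\natural)$ yields

$$p^{k+1}=\tfrac12\big[p^k+(2\Pi-I)(2\mathcal P(p^k)-p^k)\big]+\Pi(0,x^\natural).\tag{6}$$

The first term is an odd, firmly nonexpansive function of $p^k$ that does not involve the signal. Firm nonexpansiveness gives the last part of (3). By induction, $p^k$ is odd and $k$-Lipschitz in $x^\natural$. Both $s^k$ and $y^k$ are odd, $1$-Lipschitz functions of $p^k$, which proves the lemma.

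For the proposition, $(0,h)=A_1h$ is orthogonal to the range of $\Pi$. Hence $\langle(0,h),d^k\rangle=-\langle h,s^k\rangle\ge-N$. Summing over the steps and subtracting $\langle h,s^k\rangle$ gives

$$\langle h,y^k-x^\natural\rangle\ge\sqrt{nN}-(k+1)N.$$

Divide by $\|h\|=\sqrt N$. ∎

## B Proof of Lemma 2

Write $k=j+N$, $r=r_j$ and $H=\kappa r$. Let $\Delta=p^k-p^j$. By (3) and Cauchy–Schwarz,

$$\|\Delta-Nd^k\|\le\vartheta:=N^{3/2}(r^2-r_k^2)^{1/2}.\tag{7}$$

Also $\Delta=(z^k-z^j)+(\bar h^k-\bar h^j)$. Since $\|(I-\Pi)z^i\|\le r$ for $i\ge j$, we obtain

$$\|(I-\Pi)\Delta\|\le2r+2H.\tag{8}$$

On $T$ we have $h^k=y^k$, so $\langle h_T^k,s^k-s^j\rangle\ge0$. On $S$, monotonicity of the subdifferential gives $\langle h_S^k,s^k-\sigma\rangle\ge0$. Moreover, $|s_i^j-\sigma_i|\le2|h_i^j|/a_-$ for $i\in S$, whether or not $y_i^j$ vanishes. Therefore $\langle h^k,s^k-s^j\rangle\ge-2H^2/a_-$, and

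$$\langle\bar h^k,\Delta\rangle\ge-(2/a_-+1)H^2.$$

Split this inner product according to $\Pi$ and $I-\Pi$. Using (3), (7) and (8), we get

$$N\|\Pi\bar h^k\|^2\le(2/a_-+1)H^2+r\vartheta+H(2r+2H).$$

Inequalities (7) and (8) also give $N\|(I-\Pi)z^k\|^2\le r(2r+2H+\vartheta)$. Adding the two bounds yields $Nr_k^2\le(2/a_-+9)\kappa^2r^2+2r\vartheta$. Hence

$$r_k^2\le r^2/4+2r\sqrt{N(r^2-r_k^2)}.$$

If $r^2-r_k^2<r^2/(64N)$, the right side is less than $r^2/2$ and the left side is greater than $r^2/2$. This contradiction proves the lemma. ∎

## C Proof of Lemma 3

A signal minimizes (1) exactly when it has a *certificate*: a vector $v\in\operatorname{range}(P)$ with $\|v\|_\infty\le1$ that equals the sign of the signal on its support. Choose $\alpha'>\alpha$ at which a certificate exists w.h.p.

If a support has more than $m$ elements, the existence of a certificate imposes a nontrivial linear equation on the signs. That equation holds with probability at most $1/2$. Since $m/n\to\delta$ in probability, it follows that $\alpha<\alpha'\le\delta$.

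**Claim.** There is $\gamma>0$ such that w.h.p. $x^\natural$ has a certificate $v$ with $\|v_T\|_\infty\le1-\gamma$.

Add each $i\in T$ to the support with probability $\pi=(\alpha'-\alpha)/(1-\alpha)$, and give it an independent uniform sign. The resulting sign pattern $\sigma'$, taken to be zero off its support, has density $\alpha'$. Let $f$ be the probability, conditional on $(A,x^\natural)$, that $\sigma'$ has no certificate. By Markov's inequality, $f\le\pi/4$ w.h.p.

Let $v$ be the conditional mean of the least-norm certificate of $\sigma'$, given that one exists. Then $v\in\operatorname{range}(P)$ and $v_S=\sigma$. Fix $i\in T$. Before normalization, the outcomes with $\sigma_i'=0$ contribute at most $1-\pi$ in modulus. The other outcomes contribute $\mathbb E[\sigma_i'1_{\rm success}]=-\mathbb E[\sigma_i'1_{\rm failure}]$, of modulus at most $f$. Thus

$$|v_i|\le\frac{1-\pi+f}{1-f}\le1-\frac\pi2,$$

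which proves the claim.

Set $z^\natural=(-Av,v)$, which lies in the range of $\Pi$. The point $p^\natural=z^\natural+(0,x^\natural)$ is fixed by (6), so $\|p^k-p^\natural\|\le\|p^\natural\|\le C\sqrt n$. Entrywise monotonicity gives

$$\gamma\|h_T^k\|_1\le\langle h^k,s^k-v\rangle=\langle\bar h^k,z^k-z^\natural\rangle.$$

In particular this inner product is nonnegative, so $\|h^k\|$ and $\|z^k-z^\natural\|$ are both at most $\|p^k-p^\natural\|$. The inner product equals

$$\langle\Pi\bar h^k,z^k-z^\natural\rangle+\langle\bar h^k,(I-\Pi)z^k\rangle,$$

which is at most $C\sqrt n\,r_k$ by (3). ∎

## D Proof of Lemma 4

**Part (a).** Write $X_k=X(DM)^k$ and $Y_k=M(DM)^k$. Let $\mu_k(q)$ be the largest $L^q$ norm of an entry of $\sqrt nX_k$, over the allowed choices of $X$. We have $\mu_0(q)\le C\sqrt q$, using Hoeffding's inequality in Model 1.

A superscript $(l)$ means that $D_{ll}$ has been resampled. Telescoping gives

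$$X_k-X_k^{(l)}=(D_{ll}-D_{ll}^{(l)})\sum_{a+b=k-1}X_ae_le_l^*Y_b^{(l)}.\tag{9}$$

For a function $Z$ of independent variables and $q\ge2$, [20, Theorem 2] and Minkowski's inequality give

$$\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\Big(\sum_l\|Z-Z^{(l)}\|_{L^q}^2\Big)^{1/2}.$$

Apply this to $Z=(X_k)_{ij}$ conditionally on $A$, and then integrate over $A$. By (9), the fluctuation of $\sqrt nZ$ about its conditional mean has $L^q$ norm at most $C\sqrt q\sum_{a+b=k-1}\mu_a(2q)\mu_b(2q)$.

The conditional mean of $Z$ is

$$\sum_lX_{il}\,\mathbb E\big[D_{ll}(Y_{k-1}-Y_{k-1}^{(l)})_{lj}\mid A\big].$$

After multiplication by $\sqrt n$, its $L^q$ norm is at most $\mu_0(3q)\sum_{a+b=k-2}\mu_a(3q)\mu_b(3q)$.

Assume that $\mu_j(q)\le(C_14^jq)^{j+1/2}$ for all $j<k$ and all $q\ge2$. The two estimates give

$$\mu_k(q)\le Ck(3/4)^k\sqrt q\,(C_14^kq)^k.$$

This closes the induction when $C_1$ is large.

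**Part (b).** We will use the identities

$$M^2=\delta(1-\delta)I+(1-2\delta)M,\qquad D^2=\alpha(1-\alpha)I+(1-2\alpha)D.\tag{10}$$

Put $b_1=\delta(1-\alpha)$ and $b_2=\alpha(1-\delta)$, so $b_1>b_2$. Let $\lambda_0=(b_1-b_2)^2/16$. Let $E$ be the spectral projection of $1_SP1_S$, acting on $\mathbb F^S$, for the interval $[0,\lambda_0]$.

**Claim.** W.h.p., $\max_iE_{ii}\le(\log n)^{-2}$.

Take $k=\lceil(\log\log n)^2\rceil$. By (a) with $q=\lceil\log n\rceil$, w.h.p. all entries of $Y_0,\dots,Y_{2k}$ have modulus at most $n^{-1/3}$. Reduce $(DM)^k(MD)^k$ from the middle using (10). This leaves one diagonal term and at most $2k$ terms $DY_jD$ with coefficients of modulus at most one. Hence

$$\|(MD)^ke_i\|^2\le C(b_1b_2)^k+2kn^{-1/3}.\tag{11}$$

Let $v\in\mathbb F^S$ be a unit eigenvector with eigenvalue $\zeta\in(0,\lambda_0]$. The plane spanned by $v$ and $1_TPv$ is invariant under $P$ and $D$. In the corresponding orthonormal basis,

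$$P=\begin{pmatrix}\zeta&\sqrt{\zeta(1-\zeta)}\\ \sqrt{\zeta(1-\zeta)}&1-\zeta\end{pmatrix},\qquad D=\begin{pmatrix}1-\alpha&0\\0&-\alpha\end{pmatrix}.$$

Thus $MD$ differs from $\operatorname{diag}(-b_1,-b_2)$ by at most $(b_1-b_2)/4$ in each entry. It preserves the cone $|w_2|\le|w_1|$, and on that cone it multiplies $|w_1|$ by at least $\bar b=(b_1+b_2)/2$. Consequently $\|(MD)^kv\|\ge\bar b^k$. If $\zeta=0$, the same bound holds because $MDv=-b_1v$.

These planes and lines are mutually orthogonal as $v$ ranges over an orthonormal eigenbasis, and their orthogonal complement is also invariant. For $i\in S$, the left side of (11) is therefore at least $E_{ii}\bar b^{2k}$. Since $\bar b^2>b_1b_2$, the claim follows.

Now apply the claim to a support $S'$ of density $(\alpha+\delta)/2$, with its own $E$ and $\lambda_0$. Obtain $S$ by deleting elements of $S'$ independently with the appropriate probability $\pi>0$.

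The matrix Chernoff bound [21] applies to a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose mean is $\pi I$. It says that the sum is at least $(\pi/2)I$ except with probability $ne^{-\pi/(8R)}$. Applying it on the range of $E$ gives $E1_{S'\setminus S}E\succeq(\pi/2)E$ w.h.p.

A vector $h\in\mathbb F^S$ vanishes on $S'\setminus S$, so $(\pi/2)\|Eh\|^2\le\|h-Eh\|^2$. It follows that

$$\|Ph\|^2\ge\lambda_0\|h-Eh\|^2\ge\lambda_0\pi\|h\|^2/3.\qquad∎$$

## E Proof of Lemma 5

The moment comparison below follows the method of [14, 15], and the conditioning argument follows [22].

Let $\Theta$ be a diagonal matrix of independent uniform signs or phases. Replacing $(A,x^\natural)$ by $(A\Theta,\Theta^*x^\natural)$ preserves the quantities in the lemma. We may therefore assume that $M=\Theta^*M_0\Theta$, with $M_0$, $\Theta$ and $x^\natural$ independent. W.h.p.,

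$$\max_{i,j}|(M_0)_{ij}|\le n^{-1/2}\log n.\tag{12}$$

Let $X$ have the law of a signal entry, and let $Z_1,Z_2,\dots$ be independent standard Gaussians in $\mathbb F$, independent of $X$. A *system* is a finite list of polynomials $f_l(X,Z_1,\dots,Z_{l-1})$ such that $f_1,Z_1,f_2,Z_2,\dots$ are orthonormal in $L^2$. Polynomials may involve conjugates.

With $\omega=\sqrt{\delta(1-\delta)}$, define vectors

$$\mathbf f_l=f_l(x^\natural,g_1,\dots,g_{l-1}),\qquad g_l=M\mathbf f_l/\omega.$$

By (10),

$$P\mathbf f_l=\delta\mathbf f_l+\omega g_l,\qquad Pg_l=\omega\mathbf f_l+(1-\delta)g_l.\tag{13}$$

**Claim 1.** The empirical moments of $(x^\natural,g_1,g_2,\dots)$ converge in probability to the moments of $(X,Z_1,Z_2,\dots)$.

First let $P$ be a uniformly random projection of rank $\lfloor\delta n\rfloor$, and argue by induction on $l$. The earlier vectors $\mathbf f_i,g_i$ span an invariant subspace. Conditional on them and on $x^\natural$, the restriction of $P$ to the orthogonal complement is again uniformly random.

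By orthonormality and induction, the projection of $\mathbf f_l$ onto the earlier vectors has coefficients $o_{\mathbb P}(1)$. For a unit vector $f$ in the complement, $f^*Mf\to0$ in probability. The part of $Mf$ orthogonal to $f$ has uniformly distributed direction in the remaining space, and its norm tends to $\omega$. Hence $g_l$ equals a fresh standard Gaussian vector, plus a combination of that vector, $\mathbf f_l$ and the earlier vectors with coefficients $o_{\mathbb P}(1)$. This proves the claim for a uniformly random projection.

We next show that, conditional on any $M_0$ satisfying (12), all moments of an empirical average have limits that do not depend on $M_0$. A product of $r$ empirical averages expands into sums over labelings of forests with $r$ trees, normalized by $n^{-r}$. Edges carry entries of $M$, and vertices carry monomials in the signal. Conjugation reverses an edge.

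Group the labelings by which vertices have equal labels, and average over $\Theta$ and $x^\natural$. Only *balanced* quotient graphs survive. In the real case this means that all degrees are even. In the complex case it means that in-degree equals out-degree at each vertex. Inclusion–exclusion removes the requirement of distinct labels and produces further balanced quotients. Sums factor over connected components, and there are at most $r$ components. It thus suffices to find the limit of

$$t(G)=\frac1n\sum_{\text{labelings }i}\ \prod_{(v,w)\text{ an edge of }G}(M_0)_{i_vi_w}$$

for connected balanced graphs $G$. There are three cases.

- If $G$ has one vertex, then $t(G)=1$ when there are no loops, and $t(G)\to0$ otherwise.
- If $G$ has several vertices and one has degree two, sum over its label and apply (10). This expresses $t(G)$ through two smaller connected balanced graphs.
- Otherwise $G$ has $v$ vertices and at least $2v$ edges. Then (12) gives $|t(G)|\le n^{-1}(\log n)^{2v}\to0$.

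All limits therefore depend on the matrix only through $\delta$. A uniformly random projection also satisfies (12) w.h.p. On that event its empirical averages have bounded moments of every order and converge in probability to the claimed constants. So the common limiting means are those constants, and the common limiting variances are zero. Claim 1 follows.

The limiting law has exponential moments. Hence empirical averages of continuous functions of polynomial growth also converge, and polynomials are dense in its $L^2$ space.

**Claim 2.** For every fixed $k$ and $\eta>0$, there are a system and fixed coefficients such that w.h.p.

$$\Big\|h^k-\sum_l(a_l\mathbf f_l+b_lg_l)\Big\|\le\eta\sqrt n.$$

The vectors $A^*z_x^k,s^k,y^k$ arise from $x^\natural$ by finitely many entrywise Lipschitz maps and multiplications by $P$. Consider the property of being jointly approximable, to any accuracy, by polynomials in the vectors of one system. Lipschitz maps preserve it, by density of polynomials.

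Any polynomial belongs to the span of the $f_l$ and $Z_l$ after we extend the system by its normalized orthogonal component. If that component is zero in $L^2$, its empirical norm is $o_{\mathbb P}(\sqrt n)$ and it can be discarded. By (13), multiplication by $P$ also preserves the property. This proves Claim 2.

Let $F=\sum_l(a_lf_l+b_lZ_l)$. After normalization, the three quantities in the lemma, evaluated at the approximating vector, converge to

$$\|F\|_{L^2}=(\|a\|^2+\|b\|^2)^{1/2},\qquad\|\sqrt\delta\,a+\sqrt{1-\delta}\,b\|,\qquad\mathbb E|F|1_{X=0}.$$

Fix $\alpha<\alpha_1<\alpha_2<\delta$. If $b\ne0$, then $Z=\sum_lb_lZ_l/\|b\|$ is a standard Gaussian independent of $X$. Split the event $X=0$ according to whether $|Z|\le R$. For a sufficiently large constant $R$, Cauchy–Schwarz gives

$$\|b\|=\mathbb E\bar ZF\le\sqrt{\alpha_1}\|F\|_{L^2}+R\,\mathbb E|F|1_{X=0}.$$

Thus either $\|F\|_{L^2}\le C\,\mathbb E|F|1_{X=0}$ or $\|b\|\le\sqrt{\alpha_2}\|F\|_{L^2}$. In the second case,

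$$\|\sqrt\delta\,a+\sqrt{1-\delta}\,b\|\ge\big(\sqrt{\delta(1-\alpha_2)}-\sqrt{(1-\delta)\alpha_2}\big)\|F\|_{L^2}.$$

The constants do not depend on the system. Claim 2 now gives the lemma. ∎

## F Proof of Lemma 6

Let $\mathcal X$ be the set of allowed vectors. Split $x=x_{\rm g}+x_{\rm e}$, where $x_{\rm e}$ is supported on the exceptional columns. Both choices of $\varphi$ satisfy

$$|\varphi(w)-\varphi(w')|\le2|w-w'|\min\{\max(|w|,|w'|),\Lambda\}.\tag{14}$$

For $w=Wx$ and $w'=Wx'$, the last factor has $\ell_2$ norm at most $2C_0$ and $\ell_\infty$ norm at most $\Lambda$. Hölder's inequality gives

$$\|\varphi(Wx)-\varphi(Wx')\|\le C\Lambda^{2/q}\|W(x_{\rm g}-x_{\rm g}')\|_q+C\Lambda\|x_{\rm e}-x_{\rm e}'\|.\tag{15}$$

Let $N$ run through $N_0,2N_0,4N_0,\dots$, from $N_0=\lceil e^{-2q}n\rceil$ to the first value that is at least $n$. There are $O(q)$ such values.

**Claim.** The set $\varphi(W\mathcal X)$ has a net of size $e^{CqN}$ and radius $\varrho_N=CBe^{-u/2}\sqrt{q/N}$.

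We use Maurey's sampling argument. Since $\|x\|_1\le e^{-u/2}\sqrt n$, the vector $Wx_{\rm g}$ lies in the convex hull of at most $4n+1$ fixed vectors, each of $\ell_q$ norm at most $2Be^{-u/2}n^{1/q}$. These are zero and suitable multiples of the nonexceptional columns by $\pm1$ and, over $\mathbb C$, by $\pm\mathrm i$.

By symmetrization and Khintchine's inequality, some average of $N$ of these vectors is within $CBe^{-u/2}n^{1/q}\sqrt{q/N}$ of $Wx_{\rm g}$ in $\ell_q$. The number of such averages is at most $\binom{4n+N}{N}\le e^{CqN}$.

The vectors $x_{\rm e}$ have an $e^{-q}$-net of size at most $(3e^q)^{2e^{-4q}n}\le e^{CqN}$. Partition $\mathcal X$ according to these two approximations, and choose one point in each nonempty cell. The claim follows from (15), because $\Lambda^{2/q}n^{1/q}=e$ and $\Lambda e^{-q}\le e^{-u/2}/\sqrt n$.

Every point of $\varphi(W\mathcal X)$ has norm at most $C\varrho_{N_0}$. If $e^{-2q}n\ge1$, this follows from $\|\varphi(Wx)\|\le C_0\Lambda$. Otherwise $N_0=1$ and there are no exceptional columns, so it follows from (15) with $x'=0$.

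Chain from zero through the nets. At level $N$ there are at most $e^{CqN}$ increments, each of norm at most $C\varrho_N$. By a union bound, with probability at least $1-e^{-q}$, the inner product of $\xi$ with every increment at every level has modulus at most

$$CL\varrho_N\sqrt{qN}\le CLBqe^{-u/2}.$$

The remainder after the last level contributes at most $\|\xi\|\varrho_N\le CB\sqrt q\,e^{-u/2}$. Sum over the $O(q)$ levels. ∎

## G Proof of Lemma 7

We first record two concentration bounds. Both are conditional on $A$, $S$ and the moduli of the signal. For fixed $v$, Lemma 1 shows that $\langle v,s^j\rangle$ is an odd, $j\|v\|$-Lipschitz function of the signal.

In the complex case, uniform phases are Lipschitz images of independent Gaussians. Gaussian concentration gives

$$\mathbb P\big(|\langle v,s^j\rangle|>Cj\|v\|\tau\big)\le2e^{-\tau^2}.\tag{16}$$

Over either field, the event $\langle v,s^j\rangle\le0$ has probability at least $1/2$. For $H\ge1$, the bounded differences inequality shows that its Hamming neighborhood of radius $C\sqrt{nH}$ has probability at least $1-e^{-H}$. Changing $r$ signs moves the signal by at most $2a_+\sqrt r$. Hence

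$$\mathbb P\big(\langle v,s^j\rangle>Cj\|v\|(nH)^{1/4}\big)\le e^{-H}.\tag{17}$$

The same bound holds for $y^j$.

**Part (b).** Let $N=\lfloor e^{-8k}n\rfloor$. There is nothing to prove if $N=0$. Otherwise, take a $1/2$-net of the unit sphere of each $N$-dimensional coordinate subspace. There are at most $e^{CkN}$ points in total. Apply (17) to $y^k$ with $H$ a sufficiently large multiple of $kN$. Except with probability $e^{-k}$, any $N$ entries of $y^k$ have norm at most $Ck^{5/4}e^{-2k}\sqrt n$. This is at most $e^{-k}\sqrt n$ for large $k$, and $h_T^k=y_T^k$.

**Part (a).** Set

$$\ell=\lceil u^{1/3}\rceil,\qquad\Lambda=(e^{-q}n)^{-1/2},\qquad\varphi(w)=\operatorname{sgn}(w)\min(|w|,\Lambda)^2.$$

For a unit vector $x\in\mathbb F^T$, put $\eta(x)=\|Qx\|+e^{-c\ell}$, where $c$ is small.

**Claim.** On a suitable event $\mathcal G$, outside an event of probability $e^{-u}$, the following holds. For every unit vector $x\in\mathbb F^T$ with at most $e^{-u}n$ nonzero entries, there is $w$ such that

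$$\|x-w\|\le C\eta(x),\qquad\langle s^j,\varphi(w)\rangle\le e^{-u/3}\quad\text{for all }j\le t.\tag{18}$$

We first deduce (4). Assume that $[h_T^k]_u\ne0$, and let $x$ be its normalization. Put $j=\min(k,t)$, $\eta=\eta(x)$ and $V=\|\min(|x|,\Lambda)\|$. Since $s^k\in\partial\|y^k\|_1$, we have $x_i=|x_i|s_i^k$. Therefore

$$
\begin{aligned}
V^2=\langle s^k,\varphi(x)\rangle
&\le\|s^k-s^j\|\,\|\varphi(x)\|+\|\varphi(x)-\varphi(w)\|_1+e^{-u/3}\\
&\le e^{-q/2}+C\eta(V+\eta)+e^{-u/3}.
\end{aligned}
$$

The second line uses the hypothesis on $s^k$ and (14). It follows that $V\le C\eta$. Entries of $x$ of rank greater than $e^{-q}n$ have modulus at most $\Lambda$, so their norm is at most $V$. This is (4).

To prove the claim, we will apply Lemma 6 to matrices $W$ of the following form. The matrix is a linear combination of terms $\Gamma X(DM)^i\Gamma'$, where $i\le C\ell$, the matrices $\Gamma,\Gamma'$ are diagonal contractions, and the coefficients have total modulus at most $C^\ell$.

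Let $q'\in\{q,4q\}$. By Lemma 4(a), each entry of such a matrix has $L^{q'}$ norm at most $e^{-5}Bn^{-1/2}$, where $B=\exp(Cu^{5/6})$. By Markov's inequality, each column is exceptional with probability at most $e^{-5q'}$. Thus the column hypothesis of Lemma 6 holds except with probability $e^{-q'}$. If $L\le Ct$, the bound in that lemma is at most $e^{-u/3}$ for large $u$.

*Proof of the claim in Model 2.* Let $\mathcal G$ be the event of Lemma 4(b), and let $Q_\ell=(1_TP1_T)^\ell$. On $\mathcal G$, the eigenvalues of $1_TP1_T$ other than $1$ are at most $1-\lambda$. Hence $\|Q_\ell-Q\|\le(1-\lambda)^\ell$.

Reduction by (10) gives $Q_\ell=\beta1_T+W_0$. Here $W_0$ has the form just described, and $\beta$ depends only on $\ell,\alpha,\delta$. We have $Q\preceq Q_\ell\preceq1_T$ and $\operatorname{rank}Q\ge m-|S|$. For fixed $\ell$, Lemma 4(a) gives $\operatorname{tr}W_0=o_{\mathbb P}(n)$. Taking traces and letting $n\to\infty$ shows that $\delta-\alpha\le\beta\le1$.

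Set $W=-W_0/\beta$ and $w=Wx$. Then $\|W\|\le C$ and

$$\|x-w\|=\|Q_\ell x\|/\beta\le C\eta(x).$$

Condition on $S$ and the moduli. By (16), Lemma 6 applies with $\xi=s^j$ and $L=Ct$ for each $j\le t$. This gives (18). The total failure probability is at most $(t+2)e^{-q}\le e^{-u}$.

*Proof of the claim in Model 1.* Write the sampled row set as $\Omega_1\cup\Omega_2$. These are independent Bernoulli sets with densities $\delta_1\in(\alpha,\delta)$ and $\delta_2=(\delta-\delta_1)/(1-\delta_1)$. Let $P_1$ be the projection associated with $\Omega_1$, and let $\mathcal G$ be the event of Lemma 4(b) for $P_1$.

Define

$$R=1_S(I-P_1),\qquad W=U\sum_{i<\ell}R^i1_T.$$

On $\mathcal G$ we have $\|R\|\le\sqrt{1-\lambda}$, so $\|W\|\le C_0$ for a constant $C_0$. With $M_1=P_1-\delta_1I$, we have $UM_1=(1_{\Omega_1}-\delta_1I)U$. Together with (10), this shows that $W$ has the required form, with $M_1$ in place of $M$.

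By (2), choose $h$ with $h_T=x$ and $\|Ph\|=\|Qx\|$. Both $\|P_1h\|$ and $\|(Uh)_{\Omega_2}\|$ are at most $\|Qx\|$. The identity $h=x+Rh+1_SP_1h$ and the Neumann series give

$$\|Uh-Wx\|\le C\eta(x).\tag{19}$$

Condition on $(\Omega_1,S)$. Apply Lemma 6 with $4q$ in place of $q$, with the unsigned test function, and with $\xi_i=1_{i\in\Omega_2}-\delta_2$. Writing $\Lambda_1=(e^{-4q}n)^{-1/2}$, we obtain

$$\delta_2\sum_i\min(|(Wx)_i|,\Lambda_1)^2\le\|(Wx)_{\Omega_2}\|^2+e^{-u/3}\le C\eta(x)^2.$$

Let $v$ keep the entries of $Wx$ whose modulus exceeds $\Lambda_1$. Then $\|v\|\le C_0$, and $v$ has at most $N=\lfloor C_0^2e^{-4q}n\rfloor$ nonzero entries. The last display and (19) give

$$\|x-(U^*v)_T\|\le C\eta(x).$$

If $N=0$, take $w=0$. Otherwise, the vectors $(U^*v)_T$, over all $v$ with these norm and sparsity bounds, have an $e^{-q}$-net of size $e^{CqN}$ that depends only on $S$. Let $w$ be the nearest point of this net. This proves the first part of (18).

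Apply (17) to $\varphi(w)$ for every net point $w$ and every $j\le t$, with $H$ a sufficiently large multiple of $qN$. Since $\|\varphi(w)\|\le C\Lambda$, except with probability $(t+1)e^{-q}$ we have

$$\langle s^j,\varphi(w)\rangle\le Ct\Lambda(nqN)^{1/4}\le Ctq^{1/4}e^{-q/2}\le e^{-u/3}.$$

The total failure probability is again at most $e^{-u}$. ∎

## H Proof of Theorem 1

Put $J_k=2\log^*(\min\{k,n\})+2$ and $\kappa_k=\exp(C_2J_k^3)$, where $C_2$ is chosen below. We prove that w.h.p., for all $k$,

$$\|h^k\|\le\kappa_k\big(r_k+e^{-k}\sqrt n\big).\tag{20}$$

**Claim 1.** If (20) holds at every iteration before $k$, then

$$r_j\le C\sqrt n\exp(-cj/\kappa_j^4)\qquad\text{for }j\le k,\tag{21}$$

where $c$ and $C$ do not depend on $C_2$.

The residuals are nonincreasing, and $r_0\le\|x^\natural\|\le C\sqrt n$. If $r_i\le e^{-j/2}\sqrt n$ for some $i\le j$, then (21) holds. Otherwise, (20) gives $\|h^{i'}\|\le2\kappa_jr_i$ whenever $j/2\le i\le i'<j$. Apply Lemma 2 to consecutive blocks of length $N\asymp\kappa_j^2$ in this interval. Each block contracts the residual by $e^{-1/(128N)}$, and there are at least $j/(2N)-3$ blocks. This proves the claim.

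We have $\kappa_j=j^{o(1)}$, uniformly in $n$. Summing (21) therefore shows that, under the hypothesis of Claim 1,

$$\|s^k-s^{\min(k,t)}\|\le e^{-\sqrt t}\sqrt n\qquad\text{for all }t\ge t_0,\tag{22}$$

where $t_0$ depends on $C_2$ but not on $k$ or $n$.

**Claim 2.** For a suitable $C_2$, inequality (20) holds w.h.p. for all $k$.

Fix a large integer $k_0$, and let $n>k_0$. By Lemmas 1, 3 and 5, inequality (20) holds w.h.p. for all $k\le k_0$. The value of $C_2$ needed here does not depend on $k_0$, because the constant in Lemma 5 does not depend on the iteration.

Work also on the events of Lemmas 3 and 4(b), of Lemma 7(a) for all integers $u\ge J_{k_0}$, and of Lemma 7(b) for all $k>k_0$. The total failure probability is at most

$$o(1)+2e^{-J_{k_0}}+2e^{-k_0}.\tag{23}$$

Let $k>k_0$, and assume (20) at all earlier iterations. Write $J=J_k$ and $h=h_T^k$. For a large constant $C_1$, define

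$$u_0=\lceil C_1J^3\rceil,\qquad u_{i+1}=\lceil e^{\sqrt{u_i}}\rceil,\qquad R_i=\|h-[h]_{u_i}\|.$$

If $k_0$ is sufficiently large, (22) verifies the hypothesis of Lemma 7(a) at each $u_i$. Indeed, $\sqrt{\lfloor e^{u/10}\rfloor}\ge\lceil e^{\sqrt u}\rceil$ for large $u$.

Every entry of $h-[h]_{u_0}$ has modulus at most $e^{u_0}\|h\|_1/n$. Lemma 3 thus gives

$$R_0\le e^{u_0/2}\|h\|_1/\sqrt n\le Ce^{u_0/2}r_k.$$

By (2) and (3), $\|Q[h]_{u_i}\|\le\sqrt2r_k+R_i$. Hence (4) yields

$$R_{i+1}\le C\big(R_i+r_k+e^{-cu_0^{1/3}}\|h\|\big).$$

Iterating $J$ times, we obtain

$$R_J\le C^J\big(e^{u_0/2}r_k+e^{-cu_0^{1/3}}\|h\|\big).$$

Choose $C_1$ so that the coefficient of $\|h\|$ is at most $1/2$ for every $J\ge2$.

For large $u_i$ we have $u_{i+2}\ge e^{u_i}$, so $u_J\ge8\min\{k,n\}$. If $k\le n$, Lemma 7(b) gives $\|[h]_{u_J}\|\le e^{-k}\sqrt n$. If $k>n$, this vector is zero. In both cases,

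$$\|h_T^k\|\le2C^Je^{u_0/2}r_k+2e^{-k}\sqrt n.$$

Lemma 4(b) gives $\|h_S^k\|\le\lambda^{-1/2}(\sqrt2r_k+\|h_T^k\|)$. These two bounds imply (20), for a constant $C_2$ that does not depend on $k_0$ or $t_0$. The induction is complete.

The constants were chosen in the order $C_1$, $C_2$, $t_0$, $k_0$. The event that (20) holds for all $k$ does not involve $k_0$. Letting first $n\to\infty$ and then $k_0\to\infty$ in (23) proves Claim 2.

Finally, (20) and (21) give

$$\|h^k\|\le C\kappa_k\sqrt n\exp(-ck/\kappa_k^4).$$

Since $\kappa_k=k^{o(1)}$ uniformly in $n$, the prefactor $\kappa_k$ can be absorbed by changing $c$ and $C$. Also $\|x^\natural\|\ge c\sqrt n$ w.h.p. This proves (5). ∎
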